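# Hyperparameter Optimization: A Dimension-Free Spectral Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Hazan, Klivans and Yuan showed that a polynomial with $s$ terms and degree $d$ in $n$ hyperparameters can be minimized from $\tilde O(sd\log n)$ parallel evaluations. Their algorithm and its successors first reconstruct the objective, which forces a dependence on $n$. We show that minimization needs no such dependence, and we determine its cost outside a narrow range of degrees.

On the Boolean cube with $n\ge s$, the number of parallel evaluations necessary and sufficient to find an exact minimizer is $\Theta(sd)$ for $d\le c\log s/\log\log s$, is $\Theta(sd\log(2s/d))$ for $2\log s\le d\le s$, and is $\Theta(s^2)$ for $d\ge s$. Sequential algorithms can save at most a factor $O(\log^2 s)$. For $K$-bounded polynomial bases with identical marginals, $O(K^2sd\log(2sd))$ evaluations suffice. Our evaluation points are correlated, and this is necessary: with independent uniform samples, any bound free of $n$ is exponential in $s$.

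## 1 Introduction

A learning system may expose many configuration choices, of which only a few affect its error. Trying one configuration costs a full training run. Hazan, Klivans and Yuan [HKY18] model the search for the best configuration as the minimization of an unknown function $f:\{-1,1\}^n\to\mathbb R$ under three premises:

1. The main cost is the number of calls to an evaluation oracle for $f$.
2. These calls should run in parallel.
3. The Fourier expansion of $f$ has at most $s$ terms, each of degree at most $d$.

Their main theorem ("Noiseless recovery") finds a minimizer from $\tilde O(K^2sd\log n)$ evaluations. Here $K$ bounds the basis functions and equals $1$ on the cube. The theorem is phrased for "$(0,d,s)$-bounded" functions, and we read this as its proof does, namely as premise 3. Its running time $n^{O(d)}$ accounts for reconstructing $f$. Minimizing the reconstructed polynomial is a further step, which contains Max-Cut when $d=2$.

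Reconstruction needs $\Omega(\log n)$ evaluations even for $f(x)=x_i$. An optimizer, however, has to set the important hyperparameters correctly and does not have to identify them. This paper measures how much that saves.

### 1.1 Our contribution

Let $Q_1(n,s,d)$ be the number of evaluations needed to find a minimizer with probability $2/3$ when all evaluation points are chosen in advance. For $n\ge s\ge4$ and an absolute constant $c>0$ we prove the following.

| Degree | $Q_1(n,s,d)$ |
|---|---|
| $1\le d\le c\log s/\log\log s$ | $\Theta(sd)$ |
| $2\log s\le d\le s$ | $\Theta(sd\log(2s/d))$ |
| $d\ge s$ | $\Theta(s^2)$ |

The implied constants are absolute, and the coefficients of $f$ are arbitrary reals. For fixed degree the answer is $\Theta(s)$, the order needed just to fit the coefficients of $s$ known monomials.

With $\bar d=\min\{d,s\}$, the individual results are:

- An algorithm, *Concertina*, that uses $O(s\bar d\log(2s/\bar d))$ evaluations in one round. It reduces the problem to an explicit $s$-term polynomial in time $n\cdot\mathrm{poly}(s)$ (Theorem 4).
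- A bound of $O(K^2sd\log(2sd))$ for $K$-bounded bases with identical marginals (Theorem 6).
- A refinement that uses $O(sd)$ evaluations when the degree is small (Theorem 8).
- Matching lower bounds for one round, and a lower bound of $\Omega(s+s\bar d/\log s)$ for any number of rounds (Theorem 11).
- A proof that the independent uniform samples used in [HKY18] cannot give such guarantees (Proposition 14).

Two gaps remain. For $c\log s/\log\log s<d<2\log s$, our one-round bounds differ by a factor $O(\log s)$. The sequential complexity is determined only up to a factor $O(\log^2s)$. Like the theorem they improve, all our results concern noiseless evaluations.

### 1.2 Previous work

**Recovering sparse polynomials.** The method of [HKY18] builds on Stobbe and Krause [SK12]. The theorem of Candès and Plan [CP11] sharpens its bound to $O(K^2sd\log n)$. With chosen points on the cube, Amrollahi, Zandieh, Kapralov and Krause [AZKK19] achieve $O(sd\log n)$ evaluations in time nearly linear in $sn$. For constant $d$, the hypergraph reconstruction theorem of Bshouty and Mazzawi [BM10] gives $O_d(s\log n/\log s)$ evaluations in one round; their proof loses a factor $d^{\Theta(d)}$. Without a degree bound, van Doornmalen, Molina, Verdugo and Verschae [DMVV26], also motivated by optimization, show that a uniformly accurate surrogate costs $\tilde\Theta(sn)$ noiseless evaluations when $s\le n$. These are the closest earlier results we know, and all of them grow with $n$.

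**Reducing the dimension.** Merging variables at random is a standard device in junta testing [FKRSS04]. Random embeddings are used in Bayesian optimization [WHZMF16, NMP19], and random subspaces in testing Fourier dimension [GOSSW11]. Our reduction to $O(s)$ variables is related to hashing by acyclic random graphs [CHM92] and to sparse rank-preserving maps [CKL13]. Theorem 6 is a short combination of variable merging with [CP11]. The constant-degree case of Theorem 8 could be derived in the same way from [BM10]. The main work here is to obtain the optimal joint dependence on $s$ and $d$, in both directions.

**Techniques.** We use the bucketing and peeling methods of sparse Fourier transforms [HIKP12, AZKK19]. Lemma 9 borrows from [BM10] the division into polynomials with few terms and polynomials with many variables. We avoid the exponential loss in $d$ by first splitting the spectrum into Sidon sets. We also use a bound on the edge boundary of a polynomial's zero set, known from the recent solutions of the Gotsman–Linial and polynomial Littlewood–Offord problems [Ope26, Gre26].

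The sequential lower bound follows the Fourier approach to the communication complexity of matrix rank [SW12, LSWW14, SS24]. It uses the averaging over subspaces of Koiran, Nesme and Portier [KNP05].

## 2 Setup and definitions

Algorithms are randomized and use exact real arithmetic. A *one-round* algorithm fixes all its evaluation points before seeing any value. We write $Q(n,s,d)$ for the analogue of $Q_1(n,s,d)$ with no restriction on rounds. Throughout, $s\ge4$, $n\ge2$, $d\ge1$, and $\log$ has base two.

### 2.1 Fourier analysis on the cube

We identify $\{-1,1\}^n$ with $\mathbb F_2^n$, and vectors with subsets of $[n]$. The Hamming weight is $|\cdot|$ and the unit vectors are $e_i$. Every real function on the cube has a unique expansion
$$f=\sum_\gamma\hat f(\gamma)\chi_\gamma,\qquad \chi_\gamma(x)=(-1)^{\gamma\cdot x}.$$
Its *spectrum* is $\operatorname{spec}f=\{\gamma:\hat f(\gamma)\ne0\}$. The class $\mathcal P(n,s,d)$ consists of the functions whose spectrum has at most $s$ elements, all of weight at most $d$.

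**Fact 1** (Bonami's lemma; see [O'D14, Chapter 9]). *If $h$ has degree at most $D$, then $\mathbb E h^4\le9^D(\mathbb Eh^2)^2$.*

### 2.2 Tools from sparse recovery

**Theorem 2** ([CP11, Theorem 1.1]). *Let $\psi_1,\dots,\psi_N$ be orthonormal under a distribution $\mathcal D$ and bounded by $K$. Fix a linear combination of at most $s$ of them. Given its values at $m\ge C(1+\beta)K^2s\log N$ independent samples from $\mathcal D$, $\ell_1$ minimization recovers its coefficients with probability at least $1-5/N-e^{-\beta}$.*

A matrix $A\in\mathbb F_2^{b\times r}$ splits a function $g$ on $\mathbb F_2^r$ into $B=2^b$ *buckets*
$$g_j=\sum_{\gamma:\,A\gamma=j}\hat g(\gamma)\chi_\gamma,\qquad j\in\mathbb F_2^b.$$
By orthogonality of characters,
$$g_j(a)=\frac1B\sum_{v\in\mathbb F_2^b}(-1)^{j\cdot v}g(a+A^{\top}v).\tag{1}$$
So $B$ evaluations of $g$ give the values of all buckets at a point $a$. The next lemma is a variant of the algorithm of [AZKK19]. Appendix A proves it in the form we need.

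**Lemma 3** (Peeling). *Let $1\le D\le r$. A one-round algorithm recovers any $g\in\mathcal P(r,k,D)$ with probability at least $0.98$, using $O(kD\log(2r/D))$ evaluations and time $\mathrm{poly}(k,r)$.*

## 3 Basic Algorithm and Main Result

The algorithm replaces every hyperparameter by the parity of two variables, drawn at random from a pool of size $O(s)$.

> **Algorithm 1: Basic Concertina**
>
> 1. Input: an oracle for $f$, sparsity $s$, degree $d$. Put $r=\min\{n,300s\}$ and $D=\min\{2d,r\}$.
> 2. If $r=n$, let $M$ be the identity. Otherwise draw $M\in\mathbb F_2^{n\times r}$ with independent rows, each the sum of two independent uniformly random unit vectors.
> 3. Recover $g(y)=f(My)$ by Lemma 3.
> 4. Compute a minimizer $y^\star$ of $g$ and return $My^\star$.

**Theorem 4** (Dimension-free minimization). *For every $f\in\mathcal P(n,s,d)$, Algorithm 1 returns a global minimizer with probability at least $0.9$. It uses one round of*
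$$O\big(s\bar d\log(2s/\bar d)\big)$$
*evaluations, and never more than $O(sd\log n)$. Steps 1–3 take time $n\cdot\mathrm{poly}(s)$, and $y^\star$ is computed in time $2^s\,\mathrm{poly}(s)$.*

The theorem rests on the fact that the substitution loses none of the values of $f$.

**Lemma 5** (Folding). *The function $g(y)=f(My)$ lies in $\mathcal P(r,s,D)$. With probability at least $0.99$, it has the same range as $f$.*

*Proof of Lemma 5.* We may assume $r=300s<n$. The first claim holds because $\chi_\gamma(My)=\chi_{M^\top\gamma}(y)$ and $|M^\top\gamma|\le2|\gamma|$.

If $|u|=w$, then $M^\top u$ is a sum of $2w$ independent random unit vectors. By Fourier inversion, it vanishes with probability
$$p_w=\mathbb E_y\Big(\frac1r\sum_{j=1}^r(-1)^{y_j}\Big)^{2w},$$
which is nonincreasing in $w$. The sum vanishes only if the $2w$ unit vectors can be matched into equal pairs. Hence $p_w\le(2w-1)!!\,r^{-w}\le(w/r)^w$.

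Let $V$ be the span of $\operatorname{spec}f$, of dimension $k\le s$. Choose $k$ coordinates onto which $V$ projects bijectively. Exactly $\binom kj$ vectors of $V$ have weight $j$ on these coordinates, and each of them has total weight at least $j$. Therefore
$$\Pr[M^\top\text{ is not injective on }V]\le\sum_{j=1}^k\binom kjp_j\le\sum_{j\ge1}\Big(\frac{es}r\Big)^j<0.01.$$

Suppose $M^\top$ is injective on $V$. Then every linear functional on $V$ has the form $u\mapsto(M^\top u)\cdot y=u\cdot My$. Given $x$, apply this to the functional $u\mapsto u\cdot x$. The resulting $y$ satisfies $\chi_\gamma(My)=\chi_\gamma(x)$ for all $\gamma\in\operatorname{spec}f$, so $g(y)=f(x)$. ∎

*Proof of Theorem 4.* With probability at least $0.97$, the ranges agree and $g$ is recovered. In that case $f(My^\star)=\min g=\min f$. The number of evaluations is $O(sD\log(2r/D))$, which satisfies both stated bounds. Each evaluation point $My$ is formed with $O(n)$ operations.

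Finally, $g(y)$ depends only on the inner products of $y$ with a basis of the span of $\operatorname{spec}g$. There are at most $2^s$ possibilities, and we try them all. ∎

### 3.1 Extension: Other orthonormal bases

Let $\mu$ be a distribution on $\mathcal X\subseteq\mathbb R$ with orthonormal polynomials $p_0=1,p_1,\dots$. Suppose the products $\psi_\alpha(x)=\prod_ip_{\alpha_i}(x_i)$ of total degree at most $d$ are bounded by $K$ on $\mathcal X^n$. We treat $n\ge50(sd)^2$, since otherwise $\log n$ is already $O(\log(2sd))$.

**Theorem 6.** *Let $f$ be a linear combination of at most $s$ of these $\psi_\alpha$. One round of $O(K^2sd\log(2sd))$ evaluations yields, with probability at least $2/3$, an explicit $s$-term polynomial $g$ in $O(s^2d^2)$ variables and an explicit substitution that maps every minimizer of $g$ to a minimizer of $f$. The two functions have the same range. Decoding consists of one linear program with $(2sd)^{O(d)}$ variables.*

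*Proof.* Put $r=50(sd)^2$. Draw a uniformly random map $\eta:[n]\to[r]$ and let $g(y)=f(y_{\eta(1)},\dots,y_{\eta(n)})$. The function $f$ depends on at most $sd$ variables, and $\eta$ is injective on them with probability at least $0.99$.

In that case $g$ is $f$ with its variables renamed. It has the same range, and it is $s$-sparse in a $K$-bounded orthonormal system for $\mu^r$ of size $r<N\le(r+1)^d$. Apply Theorem 2 with $\beta=3$. ∎

### 3.2 Application: Minimizing sums of decision trees

**Corollary 7.** *A sum of $T$ real-valued decision trees of depth $d$ can be minimized, with probability at least $0.9$, from one round of $O(T4^dd(d+\log T))$ evaluations, whatever the number of variables.*

*Proof.* Each tree has at most $2^d$ leaves. The indicator of a leaf has at most $2^d$ terms and degree at most $d$. Apply Theorem 4 with $s=T4^d$. ∎

## 4 Concertina: The Full Algorithm

Peeling places terms in separate buckets and then reads their locations one bit at a time. For small degree we can do better by keeping about $s^{0.1}$ terms in each bucket and decoding them jointly.

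Call a subset of $\mathbb F_2^r$ *Sidon* if no four distinct elements of it sum to zero.

> **Algorithm 2: Full Concertina**
>
> 1. Define $r,D,M,g$ as in Algorithm 1. Let $B=2^b\in[s^{0.9},2s^{0.9})$, $L=\lceil2s^{0.1}\rceil$, $t=2L$ and $m=C_0tD$, with $C_0$ from Lemma 9.
> 2. Draw $A\in\mathbb F_2^{b\times r}$ and $a_1,\dots,a_m\in\mathbb F_2^r$ uniformly and independently. Obtain all bucket values $g_j(a_i)$ from (1).
> 3. For each $j$, search for $\tilde g_j\in\mathcal P(r,L,D)$ with Sidon spectrum that agrees with $g_j$ at $a_1,\dots,a_m$. If there is none, put $\tilde g_j=0$.
> 4. Recover $g-\sum_j\tilde g_j$ by Lemma 3, with fresh randomness and $k=\lceil1000s^{0.9}\rceil$. This determines $g$.
> 5. Compute a minimizer $y^\star$ of $g$ and return $My^\star$.

This is a one-round algorithm. The points of Step 4 are fixed in advance, and the values of $\sum_j\tilde g_j$ are subtracted afterwards.

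**Theorem 8** (Small degree). *There is an absolute constant $c>0$ such that the following holds for $d\le c\log s/\log\log s$. For every $f\in\mathcal P(n,s,d)$, Algorithm 2 returns a global minimizer with probability at least $0.9$. It uses $O(sd)$ evaluations and time $(n+2^s)\,\mathrm{poly}(s)$.*

The main step is to show that Step 3 has no spurious solutions.

**Lemma 9** (Zero test). *There are absolute constants $C_0,t_0$ with the following property. Let $t\ge t_0$, $2\le r\le t^{10}$ and $1\le D\le\log t/(40\log\log t)$. Call $U\subseteq\mathbb F_2^r$ admissible if it is a union of two Sidon sets, $|U|\le t$, and all its elements have weight at most $D$.*

*Draw $m=C_0tD$ independent uniform points. With probability at least $0.99$, no nonzero polynomial with admissible spectrum vanishes at all of them.*

Its proof needs one fact about zero sets. Up to the constant, this follows by applying the main theorem of [Ope26] to $-h^2$; see also [Gre26]. We claim no novelty for it and include a short proof for completeness.

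**Lemma 10.** *If $h:\mathbb F_2^k\to\mathbb R$ has degree at most $D$, then at most $4D\sqrt k\,2^k$ edges of the cube join a zero of $h$ to a nonzero of $h$.*

*Proof.* Let $S=\{x:h(x)\ne0\}$, which we may assume nonempty. Let $\mathsf A$ be the adjacency matrix of the cube and $\Lambda=(kI-\mathsf A)/2$, so that $\Lambda\chi_\gamma=|\gamma|\chi_\gamma$. A subscript $S$ denotes the principal submatrix on $S$. Let $\theta$ be a uniformly random eigenvalue of $\Lambda_S$, and let $\beta\sim\mathrm{Bin}(k,1/2)$.

Let $\Pi_j$ be the orthogonal projection onto functions of degree at most $j$, and put $W_j=\{hp:\deg p\le j\}$. The space $W_j$ is isomorphic to the space of restrictions to $S$ of such functions $p$. Since the eigenvalues of $(\Pi_j)_S$ lie in $[0,1]$,
$$\dim W_j\ge\operatorname{rank}(\Pi_j)_S\ge\operatorname{tr}(\Pi_j)_S=|S|\Pr[\beta\le j].$$
Functions in $W_j$ vanish outside $S$ and have degree at most $j+D$. The Courant–Fischer theorem therefore gives $\Pr[\theta\le j+D]\ge\Pr[\beta\le j]$. Thus $\theta$ is stochastically dominated by $\beta+D$.

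The graph induced on $S$ is bipartite, so $\theta$ is symmetric about $k/2$. With $Y=k/2-\beta$,
$$\mathbb E(\theta-k/2)^2=2\,\mathbb E(k/2-\theta)_+^2\ge\mathbb E(|Y|-D)_+^2\ge\mathbb EY^2-2D\,\mathbb E|Y|\ge\frac k4-D\sqrt k.$$
The left side equals $\operatorname{tr}((\mathsf A_S)^2)/(4|S|)$, a quarter of the average degree inside $S$. So a point of $S$ has on average at most $4D\sqrt k$ neighbors outside $S$. ∎

*Proof of Lemma 9.* Write $V_U=\operatorname{span}\{\chi_\gamma:\gamma\in U\}$ and $\tau=t/\log t$. Subsets of admissible sets are admissible. For $\rho\ge2$, there are fewer than $\rho^{2D}$ vectors of weight at most $D$ on $\rho$ coordinates. Hence there are at most $\rho^{2Dj}$ sets of at most $j$ such vectors.

*Step 1: a single polynomial.* A polynomial with Sidon spectrum satisfies $\mathbb Eh^4\le3(\mathbb Eh^2)^2$, because only quadruples made of two equal pairs contribute to $\mathbb Eh^4$. A polynomial with admissible spectrum is a sum of two such polynomials with disjoint spectra. The triangle inequality in $L_4$ then gives $\mathbb Eh^4\le12(\mathbb Eh^2)^2$. If $h\neq0$, Cauchy–Schwarz yields
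$$\Pr_x[h(x)\ne0]\ge\frac{(\mathbb Eh^2)^2}{\mathbb Eh^4}\ge\frac1{12}.\tag{2}$$

*Step 2: polynomials with few terms.* Let $\mathcal G$ be the event that every nonzero polynomial with admissible spectrum of size at most $2\tau$ is nonzero at $m/24$ or more sample points.

For an admissible $U$ and $I\subseteq[m]$, select a nonzero $h_{U,I}\in V_U$ that vanishes at the points indexed by $I$, if one exists. Use a rule that depends only on $U$ and those points.

Suppose $h\in V_U$ violates $\mathcal G$, where $|U|\le2\tau$. Consider the evaluation functionals on $V_U$ at the sample points where $h$ vanishes, and let $I$ index a basis of their span. Then $|I|<t$, and $h_{U,I}$ vanishes at every sample point where $h$ does.

For fixed $U$ and $I$, the points outside $I$ are independent of $h_{U,I}$, and there are at least $3m/4$ of them. By (2) and Hoeffding's inequality, fewer than $m/24$ of them are nonzeros of $h_{U,I}$ with probability at most $e^{-m/1152}$. There are at most $r^{4D\tau}\le2^{40tD}$ choices of $U$. Thus, for large $C_0$,
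$$\Pr[\mathcal G^c]\le2^{40tD}(em/t)^te^{-m/1152}\le0.005.$$

*Step 3: the structure of large spectra.* Let $U$ be admissible with $|U|>2\tau$. Fix a smallest set $J$ of coordinates that contains all but at most $\tau$ members of $U$. Call $\rho=|J|$ the *width* of $U$.

By minimality, each coordinate in $J$ occurs in a member of $U$, so $\rho\le tD$. More than $\tau\ge\sqrt t$ members lie inside $J$, so $\rho^{2D}\ge\sqrt t$. Our bound on $D$ gives
$$\rho\ge(\log t)^{10}.\tag{3}$$
Since $z/\log z$ increases for $z\ge3$, we have $\rho\log t\le tD\log\rho$, and so $r^\rho\le\rho^{10tD}$. The number of sets $U$ of width $\rho$ is therefore at most
$$r^\rho\cdot\rho^{2Dt}\cdot r^{2D\tau}\le\rho^{32tD}.\tag{4}$$

At most $tD/(2\tau)\le\rho/2$ coordinates occur in more than $2\tau$ members of $U$. Delete them from $J$ and call the remainder $R$. Then $|R|\ge\rho/2$, and each $i\in R$ occurs in at least one and at most $2\tau$ members of $U$.

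For $h$ with spectrum $U$, call a point $x$ *critical* if $h(x)=0$ and $h(x+e_i)\ne0$ for at least $|R|/48$ coordinates $i\in R$. Apply Lemma 10 to every subcube whose free coordinates are $R$, and then use Markov's inequality. By (3), for large $t_0$,
$$\Pr_x[x\text{ is critical}]\le\frac{192D}{\sqrt{|R|}}\le\rho^{-1/4}.\tag{5}$$

*Step 4: the union bound.* Suppose $\mathcal G$ holds and some nonzero $h$ with admissible spectrum vanishes on the whole sample. Choose such an $h$ whose spectrum $U$ is as small as possible. By $\mathcal G$ we have $|U|>2\tau$.

For $i\in R$, the polynomial
$$h(x)-h(x+e_i)=2\sum_{\gamma\ni i}\hat h(\gamma)\chi_\gamma(x)$$
is nonzero and has admissible spectrum of size at most $2\tau$. By $\mathcal G$, we get $h(x+e_i)\ne0$ at $m/24$ or more sample points $x$. Summing over $i\in R$ shows that at least $m/48$ sample points are critical.

The elements of $V_U$ that vanish on the sample form a line, since two independent ones could be combined to shrink the spectrum. So some set $I$ of $|U|-1$ sample points determines $h$ within $V_U$, up to a scalar. At least $m/48-t\ge m/96$ points outside $I$ are critical.

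Now fix $U$ and $I$, and condition on the points in $I$. If they determine such a line, the set of critical points is fixed, while the other sample points remain independent and uniform. By (5), at least $m/96$ of them are critical with probability at most $2^m\rho^{-m/384}$. Sum over the at most $2^m$ sets $I$ and over $U$, using (4). The total is at most
$$\sum_{\rho\ge(\log t)^{10}}4^m\rho^{32tD-m/384}\le\sum_{\rho\ge2}\rho^{-m/768}\le0.005$$
for large $C_0$ and $t_0$. Together with Step 2, this proves the lemma. ∎

*Proof of Theorem 8.* Take $c$ small. Since $d\ge1$, the hypothesis then forces $s$ to be large. It also ensures that Lemma 9 applies and that $9^D\le\sqrt s$. Fix $M$.

Call a bucket *good* if its spectrum is Sidon and has at most $L$ elements. For a good bucket, the search in Step 3 finds a solution. The difference $g_j-\tilde g_j$ has admissible spectrum and vanishes at all $a_i$. So on the event of Lemma 9, every good bucket is recovered exactly. We now bound what the other buckets leave behind.

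*Oversized buckets.* After a uniformly random shift of the bucket labels, the labels of distinct terms are uniform and pairwise independent. The size $X$ of a given bucket therefore has mean $\nu\le s^{0.1}$ and variance at most $\nu$. If $X>L$, then $X\le2(X-\nu)$ and $X-\nu>s^{0.1}$. Hence
$$\mathbb E[X\mathbf 1_{X>L}]\le2\operatorname{Var}(X)/s^{0.1}\le2.$$
An oversized bucket leaves at most $X+L\le2X$ terms in $g_j-\tilde g_j$. Summed over all buckets, this bound has expectation at most $4B$.

*Buckets that are not Sidon.* Apply Fact 1 to $\sum_{\gamma\in\operatorname{spec}g}\chi_\gamma$. It shows that at most $9^Ds^2$ quadruples in $\operatorname{spec}g$ sum to zero. Four distinct vectors with sum zero form an affine plane, so they share a bucket with probability $B^{-2}$. The expected number of non-Sidon buckets is thus at most $9^Ds^{0.2}$. Each one that is not oversized leaves at most $2L$ terms.

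The two expectations add up to at most $4B+2L\,9^Ds^{0.2}\le10s^{0.9}$. By Markov's inequality, the sum of the two bounds is at most $1000s^{0.9}$ with probability at least $0.99$. Lemma 3 then applies in Step 4. Including the failure probability of Lemma 5, the algorithm fails with probability at most $0.05$.

The number of evaluations is $Bm+O(s^{0.9}d\log s)=O(sd)$. Step 3 solves $r^{O(DL)}=2^{o(s)}$ linear systems per bucket. The other costs are as in Theorem 4. ∎

## 5 Lower bounds

Counting arguments for reconstruction do not apply here, because many objectives share a minimizer. We instead build objectives whose minimizer reveals something that is expensive to learn.

**Theorem 11.** *Let $n\ge s\ge4$.*

1. *If $d\le2\log s$, then $Q_1(n,s,d)=\Omega(sd)$.*
2. *If $d\ge2\log s$, then $Q_1(n,s,d)=\Omega(s\bar d\log(2s/\bar d))$.*
3. *For every $d\ge1$, $Q(n,s,d)=\Omega(s+s\bar d/\log s)$.*

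Together with Theorems 4 and 8, parts 1 and 2 give the table in Section 1.1. We begin with linear functions.

**Lemma 12.** *If $n\ge s$, then $Q(n,s,1)>s/2000$.*

*Proof.* Let $f(x)=\sum_{i\le s}\xi_i(-1)^{x_i}$, where $\xi$ is a standard Gaussian vector. Fix the random seed of an algorithm that makes $m\le s/2000$ evaluations. Let $P$ be the orthogonal projection onto the span of the queried sign vectors in $\mathbb R^s$.

After Gram–Schmidt orthogonalization, each query reveals at most one new independent standard Gaussian coordinate. So, given the transcript, $\xi$ has distribution $N(P\xi,I-P)$. Moreover, $\mathbb E[\operatorname{tr}P+\|P\xi\|^2]\le2m$.

By Markov's inequality, with probability at least $0.9$ some $i$ satisfies $P_{ii}+(P\xi)_i^2\le0.01$. The sign of that $\xi_i$ can be guessed with probability at most $0.55$. A minimizer determines all the signs, so the algorithm succeeds with probability at most $0.65<2/3$. ∎

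### 5.1 One round

We use part of the objective to force the minimizer to a random location. The algorithm must then predict the rest of the objective there, although it chose its evaluations without knowing the location.

**Lemma 13.** *Let $k,\ell\ge1$ and $b\ge0$ be integers, and let $t\ge1$ be odd. Suppose that*
$$k+t2^b\le s,\qquad\ell+b+1\le d,\qquad k+b+1\le n.$$
*Put $q=\lfloor\binom k\ell/t\rfloor$. If $\ln q\ge512$, then*
$$Q_1(n,s,d)=\Omega\Big(\frac{2^b\,t\ln q}{\ln(t+1)}\Big).$$

*Proof.* Fix $t$ disjoint groups, each of $q$ vectors of weight $\ell$ in $\mathbb F_2^k$. Draw $\gamma_j$ uniformly from the $j$th group, draw uniform signs $\sigma_j$, and put $F=\sum_j\sigma_j\chi_{\gamma_j}$. Also draw uniform $z\in\mathbb F_2^k$ and $v\in\mathbb F_2^b$. All choices are independent. On $\mathbb F_2^k\times\mathbb F_2^b\times\mathbb F_2$ define
$$f(x,u,w)=-(t+1)\sum_{i=1}^k(-1)^{x_i+z_i}-(-1)^w\,\mathbf 1[u=v]\,F(x).$$
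After adding dummy variables, $f\in\mathcal P(n,s,d)$. The values of $F$ are odd and bounded by $t$ in absolute value. So every minimizer has $x=z$, $u=v$ and $(-1)^w=\operatorname{sign}F(z)$.

Take a majority vote over a constant number of parallel runs of an optimal algorithm. This gives a one-round algorithm with $m=O(Q_1)$ evaluations that outputs $\operatorname{sign}F(z)$ with error probability at most $0.001$. Let $\omega$ be its seed, and let $Y$ list the values of $F$ at those queries that have $u=v$.

The triple $(\omega,v,Y)$ determines all the oracle's answers for every possible $z$. It therefore determines the function $G:\mathbb F_2^k\to\{-1,1\}$ that maps $z$ to the output. It also determines the set
$$T=\{\gamma:|\hat G(\gamma)|\ge1/(4\sqrt t)\},$$
which has at most $16t$ elements by Parseval's identity.

The pair $(\omega,v)$ is independent of $F$. The list $Y$ has expected length $m2^{-b}$, and each entry has $t+1$ possible values. Measuring information in nats,
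$$I(F;T)\le H(Y\mid\omega,v)\le m2^{-b}\ln(t+1).\tag{6}$$

For the opposite bound, note that $F(z)$ is a sum of $t$ independent signs. Thus $\mathbb EF(z)^2=t$ and $\mathbb EF(z)^4\le3t^2$, and Hölder's inequality gives $\mathbb E|F(z)|\ge\sqrt{t/3}$. By Cauchy–Schwarz,
$$\mathbb E[G(z)F(z)]\ge\sqrt{t/3}-2\sqrt{0.001\,t}\ge\sqrt t/2.$$
Let $X=|\{j:\gamma_j\in T\}|$. By Cauchy–Schwarz and Parseval,
$$\mathbb E_z[G(z)F(z)]\le\sum_j|\hat G(\gamma_j)|\le\sqrt t/4+\sqrt X.$$
Hence $\mathbb E\sqrt X\ge\sqrt t/4$, and so $\mathbb EX\ge t/16$.

If $F$ and $T$ were independent, the conditional expectation of $q^X$ given $T$ would be at most $\prod_j(1+T_j)\le e^{16t}$. Here $T_j$ counts the elements of $T$ in the $j$th group. The Donsker–Varadhan inequality states that $\mathrm{KL}(P\|P')\ge\mathbb E_P\phi-\ln\mathbb E_{P'}e^\phi$. Applied with $\phi=X\ln q$, it gives
$$I(F;T)\ge\frac t{16}\ln q-16t\ge\frac t{32}\ln q.$$
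Comparing with (6) completes the proof. ∎

*Proof of Theorem 11, parts 1 and 2.* Lemma 12 covers bounded $s$, and also $d\le4$. So let $s$ be large and $d\ge5$, and put $k=\lfloor s/2\rfloor$.

For part 1, take $b=0$ and $\ell=d-1$, and let $t$ be the largest odd integer at most $s/2$. Then $\binom k\ell\ge(k/\ell)^\ell\ge s^{\ell/2}$, so $q\ge s^{\ell/4}$. Lemma 13 gives $\Omega(sd)$.

For part 2, take $t=1$, $b=\lfloor\log s\rfloor-1$ and $\ell=\lfloor\min\{d,k\}/2\rfloor$. Then $s/4<2^b\le s/2$ and $\ell+b+1\le d/2+\log s\le d$. Also
$$\ln q\ge\ell\ln(k/\ell)=\Omega(\bar d\log(2s/\bar d)).$$
Lemma 13 again gives the claim. ∎

### 5.2 Any number of rounds

*Proof of Theorem 11, part 3.* By Lemma 12 we may assume $\bar d\ge1000\log s$. Let $k$ be the largest even integer at most $\bar d/10$. Put $p=\lfloor s/(6k)\rfloor\ge1$ and $a=\lceil\log(1600p)\rceil$. Then $a\le k/4$ and $p2^{-k}\le0.01$.

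*The objective.* Let $A=(A_j)_{j\le p}$ and $B=(B_j)_{j\le p}$ be tuples of $2k\times k$ matrices over $\mathbb F_2$. For $x_j\in\mathbb F_2^k$ and $y_j\in\mathbb F_2^{2k}$, put
$$f_{A,B}(x,y)=\sum_{j=1}^p\Big((k+1)\big(|A_jx_j+y_j|+|B_jx_j+y_j|\big)-|x_j|\Big).$$
This function has $3pk\le n$ variables, at most $5pk+1\le s$ terms, and degree at most $k+1\le d$.

The $j$th summand is zero at the origin, and it is positive unless $A_jx_j=y_j=B_jx_j$. So at a minimizer, $x_j\ne0$ exactly when $\Gamma_j=A_j+B_j$ has a nontrivial kernel.

Consider a successful algorithm that makes $m$ evaluations. Let $\pi(\Gamma)$ be the expectation of $(-1)^{|\{j:\,x_j\ne0\}|}$ for its output on $f_{A,A+\Gamma}$, taken over its seed and a uniform $A$.

*The Fourier norm of $\pi$.* Fix the seed. At each query, record the two integers $\sum_j|A_jx_j+y_j|$ and $\sum_j|B_jx_j+y_j|$. There are at most $s^{2m}$ records, and a record determines the whole execution. The pairs $(A,B)$ that produce a given record form a product set $\mathcal A\times\mathcal B$.

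This set contributes $\pm\mathbb E_A[\mathbf 1_{\mathcal A}(A)\mathbf 1_{\mathcal B}(A+\Gamma)]$ to $\pi$. By Cauchy–Schwarz and Parseval, this convolution has Fourier $\ell_1$ norm at most $1$. Averaging over seeds,
$$\sum_W|\hat\pi(W)|\le s^{2m}.\tag{7}$$

*Planted kernels.* For $0\le\kappa\le k/2$, define a distribution $\mu_\kappa$ on $2k\times k$ matrices as follows. Draw a uniform $\kappa$-dimensional subspace $V\subseteq\mathbb F_2^k$, and then draw the rows independently and uniformly from $V^\perp$.

Consider the character indexed by a matrix of rank $\rho$. Its mean under $\mu_\kappa$ is the probability that $V$ contains the row space of that matrix. This equals
$$\varphi_\rho(2^\kappa)=\prod_{i=0}^{\rho-1}\frac{2^\kappa-2^i}{2^k-2^i}\in[0,2^{-k\rho/2}],\tag{8}$$
a polynomial of degree $\rho$ in $2^\kappa$.

Under $\mu_1$ the kernel is always nontrivial. Under $\mu_0$ it is nontrivial with probability at most $2^{-k}$. Write $\Phi(\vec\kappa)$ for the mean of $\pi$ under $\mu_{\kappa_1}\times\dots\times\mu_{\kappa_p}$. Correctness of the algorithm implies
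$$(-1)^{|\vec\kappa|}\Phi(\vec\kappa)\ge2(2/3-0.01)-1>0.3\qquad\text{for all }\vec\kappa\in\{0,1\}^p.\tag{9}$$

*A divided difference.* Let $\mathcal K=\{0,1\}\cup\{a,\dots,k/2\}$. For $\kappa\in\mathcal K$ put
$$\lambda_\kappa=\frac1Z\prod_{\kappa'\in\mathcal K\setminus\{\kappa\}}\frac1{2^{\kappa'}-2^\kappa},$$
where $Z>0$ is chosen so that $\sum_\kappa|\lambda_\kappa|=1$. By Lagrange interpolation, $\sum_\kappa\lambda_\kappa\varphi(2^\kappa)=0$ for every polynomial $\varphi$ of degree at most $|\mathcal K|-2$. This covers all $\rho\le k/4$. Using (8) for larger $\rho$,
$$\Big|\sum_\kappa\lambda_\kappa\varphi_\rho(2^\kappa)\Big|\le2^{-k^2/8}\qquad\text{for every }\rho.\tag{10}$$

We have $\lambda_0>0>\lambda_1$. For $\kappa\ge a$,
$$\frac{|\lambda_\kappa|}{\lambda_0}=\frac1{2^\kappa-2}\prod_{\substack{a\le\kappa'\le k/2\\ \kappa'\ne\kappa}}\frac{2^{\kappa'}-1}{|2^{\kappa'}-2^\kappa|}\le8\cdot2^{-\kappa}.$$
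Indeed, the factors with $\kappa'<\kappa$ are at most $1$, and the others have product at most $\prod_{i\ge1}(1-2^{-i})^{-1}<4$. Hence $\sum_{\kappa\ge a}|\lambda_\kappa|\le0.01/p$.

Now consider
$$\Sigma=\sum_{\vec\kappa\in\mathcal K^p}\lambda_{\kappa_1}\cdots\lambda_{\kappa_p}\Phi(\vec\kappa).$$
At least $0.99$ of the absolute weight lies on $\{0,1\}^p$, where the weight has sign $(-1)^{|\vec\kappa|}$. By (9), $\Sigma\ge0.99\cdot0.3-0.01>1/4$.

On the other hand, expanding $\pi$ in characters and using (7) and (10) gives $|\Sigma|\le s^{2m}2^{-pk^2/8}$. Therefore $m=\Omega(pk^2/\log s)=\Omega(s\bar d/\log s)$. ∎

### 5.3 Independent uniform samples

Our algorithms call the same oracle as Harmonica, the algorithm of [HKY18], and are equally parallel. They differ in drawing correlated points. The last result shows that this change is unavoidable.

**Proposition 14.** *Let $m\le e^{s/200}/40$. For all sufficiently large $n$, no algorithm that sees only $m$ independent uniform labeled samples can minimize every $f\in\mathcal P(n,s,2)$ with probability $2/3$.*

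*Proof.* We use $\pm1$ coordinates. Fix $2s$ disjoint blocks of $\lfloor n/(2s)\rfloor$ variables. Let $f=\sum_{j\le s}\sigma_jx_{a_j}x_{b_j}$, where the signs are uniform and each of the $2s$ indices is uniform in its own block, all independently. The *pattern* of a variable is the vector in $\{-1,1\}^m$ of its values on the samples.

As $n\to\infty$, with probability $1-o(1)$ every pattern has frequency $(1+o(1))2^{-m}$ in every block. By Hoeffding's inequality, the labels satisfy $\max_i|y_i|\le s/10$ with probability at least $1-2me^{-s/200}\ge0.95$. Condition on samples and labels with these two properties, and on the algorithm's seed. This fixes the output $\hat x$.

Let $u_j$ and $v_j$ be the patterns of $a_j$ and $b_j$. The posterior of $(\sigma,u,v)$ is within $o(1)$ in total variation of the uniform distribution on triples consistent with the labels. Given such a triple, the indices are independent and uniform among the variables with the prescribed patterns.

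Under that uniform distribution, $\sigma_1$, $u_1$ and the coordinatewise product $w=\sigma_1u_1v_1$ are independent. The first two are uniform, and $w$ has independent coordinates with means $y_i/s$.

Let $\phi(u)$ be the average of $\hat x$ over the variables with pattern $u$ in the block of $a_1$. Define $\phi'$ in the same way for the block of $b_1$. Expanding both functions in characters,
$$\mathbb E[\sigma_1\hat x_{a_1}\hat x_{b_1}]=\sum_{|T|\text{ odd}}\hat\phi(T)\,\widehat{\phi'}(T)\prod_{i\in T}\frac{y_i}s+o(1).$$
By Cauchy–Schwarz and Parseval, this is at most $0.1+o(1)$ in absolute value. Every minimizer satisfies $\sigma_1\hat x_{a_1}\hat x_{b_1}=-1$. So the algorithm succeeds with probability at most $0.05+0.55+o(1)<2/3$. ∎

## A Proof of Lemma 3

**Locating one term.** We use the expander codes of Sipser and Spielman [SS96]. Put $\Delta=\lceil\log(r/D)\rceil+8$. Let $H$ be a binary matrix with $r$ columns and $\Delta$ blocks of $512D$ rows. Each column has a single $1$ in each block, placed uniformly and independently.

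Expose the ones of $j\le2D$ given columns in order. Each falls in an already occupied row with probability at most $j/(512D)$. So the probability that some $j$ columns occupy at most $3\Delta j/4$ rows is at most
$$\binom rj2^{\Delta j}\Big(\frac j{512D}\Big)^{\Delta j/4}\le\Big(\frac{er}{2D}\,2^{-\Delta}\Big)^j\le\Big(\frac e{512}\Big)^j.$$
These bounds sum to less than $0.01$. Outside this event, any $j\le2D$ columns have more than $\Delta j/2$ rows that meet exactly one of them.

Given $H\gamma$ with $|\gamma|\le D$, start from $\gamma'=0$. Repeatedly flip a coordinate of $\gamma'$ that lowers $|H(\gamma+\gamma')|$. This quantity starts at most $\Delta D$. The error $|\gamma+\gamma'|$ therefore never reaches $2D$, where the quantity would exceed $\Delta D$.

While the error is nonzero, one of its coordinates has more than $\Delta/2$ rows to itself, so an improving flip exists. The procedure thus ends at $\gamma'=\gamma$. It halts in polynomial time on every input.

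**Recovering all terms.** For $i=0,\dots,\lfloor\log_4k\rfloor$, put $k_i=k/4^i$, and let $B_i$ be the least power of two that is at least $1200k/2^i$. Stage $i$ splits the current residual into $B_i$ buckets with a fresh uniform matrix. Using (1), it evaluates the buckets at $0$ and at every row of $H$.

The evaluation points do not depend on the residual, whose values are obtained from those of $g$ by subtraction. Their total number is $O(\Delta D\sum_iB_i)=O(kD\log(2r/D))$.

Suppose a bucket has value $\alpha\ne0$ at $0$ and values $\pm\alpha$ at the rows of $H$. Read the signs as $H\gamma$ and decode $\gamma$. If $|\gamma|\le D$, add $\alpha\chi_\gamma$ to the estimate. In all other cases do nothing. A singleton bucket is removed exactly, an empty bucket adds nothing, and any other bucket adds at most one term of degree at most $D$.

Assume the residual has at most $k_i$ terms, and let $X$ count those that share a bucket with another term. Then $\mathbb EX\le k_i^2/B_i$, and the new residual has at most $3X/2$ terms. By Markov's inequality, this exceeds $k_{i+1}$ with probability at most $6k_i/B_i\le2^{-i}/200$.

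These probabilities sum to at most $0.01$. If no failure occurs, the final residual has fewer than one term and is therefore zero. ∎
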